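# Lifting the Tree-Reweighted Bound with One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Bui, Huynh and Sontag on tree-reweighted (TRW) inference in symmetric graphical models. It states that both the edge appearance probabilities and the pseudo-marginals can be taken constant on orbits at no cost. The existing proof symmetrizes the two separately, with a different convexity argument for each. We obtain both statements from one inequality, which moves the group average from the edge appearance probabilities to the pseudo-marginals. Its proof involves a single rooted tree and the fact that conditioning does not increase entropy. We also identify the value of the lifted problem when the edge appearance probabilities are not symmetric.

## 1 Introduction

Graphical models generated from relational descriptions are often very large, but their variables play only a few distinct roles. Lifted inference aims to do its work once per role. For belief propagation this was achieved by merging identical messages [6, 8]. Bui, Huynh and Riedel [1] instead reduced the variational problem itself, using the automorphism group of the model. Bui, Huynh and Sontag [2] carried this over to the TRW upper bound on the log-partition function [9]. Their main result (Theorems 2 and 3 of [2]) has two parts: (a) symmetrizing the edge appearance probabilities never worsens the bound, and (b) once they are symmetric, the ground and lifted problems have the same value.

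Later work has widened the class of problems that can be reduced. Mladenov and Kersting [7] lift concave free energies along equitable partitions, and Zhu and Chen [10] give a reduction theorem for differentiable convex programs. These results are in the spirit of (b), and start from an objective already known to be concave or convex. The simplest earlier proof of both parts that we know is the one in [2].

The purpose of this paper is to give a simpler proof. We allow the lifted problem to use *arbitrary* edge appearance probabilities, and show that its value lies between the two bounds compared in (a). This proves (a). For symmetric probabilities the two bounds coincide, which proves (b). The argument covers non-pairwise potentials, any finite domain, and every relaxation allowed in [2]. It relies on no cited result.

## 2 Background

We first fix notation. Let $\mathcal G=(V,E)$ be a connected graph whose nodes carry variables in a finite domain $\mathcal X$, with $|\mathcal X|\ge2$. The model is $\Pr(x;\theta)=\exp\{\langle\Phi(x),\theta\rangle-A(\theta)\}$. As in [2], the features are overcomplete: for each scope $C\subset V$ and each $s\in\mathcal X^C$ there is an indicator $\Phi_{C:s}(x)=\mathbb I\{x_C=s\}$. The scopes are the nodes, the edges, and possibly some larger cliques.

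A vector $\tau$ indexed by features belongs to LOCAL if its node tables $\tau_v$ and edge tables $\tau_{uv}$ are probability distributions, and each $\tau_{uv}$ has marginals $\tau_u$ and $\tau_v$. Let OUTER be a convex set lying between the marginal polytope and LOCAL. The spanning tree polytope $\mathbb T$ is the convex hull of the indicator vectors $\mathbf 1_T\in\mathbb R^E$ of the spanning trees $T$.

For $\rho\in\mathbb T$, the TRW entropy (written $-B^*$ in [2]) and the TRW bound are

$$
\mathcal H(\tau,\rho)=\sum_{v\in V}H(\tau_v)-\sum_{e\in E}\rho_e I(\tau_e),
\qquad
B(\theta,\rho)=\sup_{\tau\in\mathrm{OUTER}}\ \langle\theta,\tau\rangle+\mathcal H(\tau,\rho). \tag{1}
$$

Here $H$ is entropy and $I$ is mutual information. We write $H_\tau(v\mid u)=H(\tau_v)-I(\tau_{uv})$ for the conditional entropy of $x_v$ given $x_u$ under $\tau_{uv}$.

The only inequality we need is a textbook one [3]. For random variables taking finitely many values,

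$$
H(Z\mid Y,W)\le H(Z\mid Y). \tag{2}
$$

To verify it, sum over the support of the joint law $p$ and use $\ln t\le t-1$:

$$
H(Z\mid Y,W)-H(Z\mid Y)=\sum p(w,y,z)\ln\frac{p(z\mid y)}{p(z\mid y,w)}\le\sum p(w,y)\,p(z\mid y)-1\le0 .
$$

## 3 Lifting Framework

We work in the setting of [1, 2]. A partition $\Delta$ of the features specifies which parameters are tied, and $\Theta_{[\Delta]}$ is the set of $\theta$ that are constant on its cells. Write $(x^\pi)_v=x_{\pi(v)}$. The lifting group $\mathbb A_\Delta$ consists of the pairs $(\pi,\gamma)$, permuting variables and features respectively, such that $\Phi_i(x^\pi)=\Phi_{\gamma(i)}(x)$ for all $i$ and $x$, and $\gamma$ preserves each cell of $\Delta$.

An indicator function determines its scope and its assignment, so $\gamma$ must send $C{:}s$ to $\pi(C){:}(s\circ\pi^{-1})$. We therefore write $\pi$ for both permutations. Since $\pi$ permutes the scopes, it permutes the edges and hence the spanning trees.

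For a vector $z$ indexed by features or by edges, put $(z^\pi)_i=z_{\pi(i)}$. As in [2], the relaxation is required to respect the symmetry: $\tau\in\mathrm{OUTER}$ implies $\tau^\pi\in\mathrm{OUTER}$. Let $\varphi$ and $\varphi^E$ be the orbit partitions of the features and of the edges. Then $\mathrm{OUTER}_{[\varphi]}$ and $\mathbb T_{[\varphi^E]}$ denote the members of OUTER and $\mathbb T$ that are constant on orbits.

From now on, $\pi$ is a uniformly random element of $\mathbb A_\Delta$, and

$$
\hat z=\mathbb E\,z^\pi .
$$

This vector is constant on orbits, because $\pi\sigma$ is uniform for each fixed $\sigma\in\mathbb A_\Delta$. It equals $z$ if $z$ is already constant on orbits. For $\tau\in\mathrm{OUTER}$, $\rho\in\mathbb T$ and $\theta\in\Theta_{[\Delta]}$,

$$
\hat\tau\in\mathrm{OUTER}_{[\varphi]},\qquad \hat\rho\in\mathbb T_{[\varphi^E]},\qquad\langle\theta,\hat\tau\rangle=\langle\theta,\tau\rangle. \tag{3}
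$$

The two memberships hold because the sets are convex and invariant. The equality holds because $\theta_{\pi(i)}=\theta_i$.

## 4 Lifting the Tree-Reweighted Problem

### 4.1 Ground and Lifted Bounds

We define the lifted value for every $\rho\in\mathbb T$, symmetric or not:

$$
\bar B(\theta,\rho)=\sup_{\tau\in\mathrm{OUTER}_{[\varphi]}}\ \langle\theta,\tau\rangle+\mathcal H(\tau,\rho).
$$

In this notation, the result to be proved reads as follows.

**Theorem 1** (Theorems 2 and 3 of [2]). *For every $\theta\in\Theta_{[\Delta]}$:*

*(a) Every $\rho\in\mathbb T$ satisfies $B(\theta,\hat\rho)\le B(\theta,\rho)$, where $\hat\rho\in\mathbb T_{[\varphi^E]}$ does not depend on $\theta$. Hence*

$$
\inf_{\rho\in\mathbb T}B(\theta,\rho)=\inf_{\rho\in\mathbb T_{[\varphi^E]}}B(\theta,\rho).
$$

*(b) Every $\rho\in\mathbb T_{[\varphi^E]}$ satisfies $B(\theta,\rho)=\bar B(\theta,\rho)$. That is, $\varphi$ is a lifting partition for the TRW problem.*

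Both parts come from moving the average from one argument of $\mathcal H$ to the other.

**Lemma 2.** *For all $\tau\in\mathrm{OUTER}$ and $\rho\in\mathbb T$,*

$$
\mathcal H(\tau,\hat\rho)\le\mathcal H(\hat\tau,\rho).
$$

*Proof.* Both sides are affine in $\rho$, so we may assume $\rho=\mathbf 1_T$ for one spanning tree $T$. Direct $T$ away from a root $r$. Every other node has exactly one parent, so (1) becomes

$$
\mathcal H(\tau,\mathbf 1_T)=H(\tau_r)+\sum_{u\to v\in T}H_\tau(v\mid u). \tag{4}
$$

Since $\pi^{-1}$ is also uniform, $\hat\rho=\mathbb E\,\mathbf 1_{\pi(T)}$. Applying (4) to the tree $\pi(T)$, rooted at $\pi(r)$, gives

$$
\mathcal H(\tau,\hat\rho)=\mathbb E\,H(\tau_{\pi(r)})+\sum_{u\to v\in T}\mathbb E\,H_\tau\big(\pi(v)\mid\pi(u)\big).
$$

For a fixed arc $u\to v$, draw $\pi$ and then draw $(Y,Z)$ from $\tau_{\pi(u)\pi(v)}$. The law of $(Y,Z)$ is $\hat\tau_{uv}$, so by (2) the term of this arc is

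$$
H(Z\mid Y,\pi)\le H(Z\mid Y)=H_{\hat\tau}(v\mid u).
$$

Likewise, with $Y$ constant and $Z$ drawn from $\tau_{\pi(r)}$, the root term is at most $H(\hat\tau_r)$. By (4) applied to $\hat\tau$, these upper bounds add up to $\mathcal H(\hat\tau,\mathbf 1_T)$. ∎

*Proof of Theorem 1.* By Lemma 2 and (3), every $\tau\in\mathrm{OUTER}$ satisfies

$$
\langle\theta,\tau\rangle+\mathcal H(\tau,\hat\rho)\le\langle\theta,\hat\tau\rangle+\mathcal H(\hat\tau,\rho)\le\bar B(\theta,\rho).
$$

Take the supremum over $\tau$. Since also $\mathrm{OUTER}_{[\varphi]}\subset\mathrm{OUTER}$,

$$
B(\theta,\hat\rho)\ \le\ \bar B(\theta,\rho)\ \le\ B(\theta,\rho). \tag{5}
$$

Comparing the two ends gives (a). If $\rho\in\mathbb T_{[\varphi^E]}$, then $\hat\rho=\rho$, so the two ends are equal, which gives (b). ∎

The proof uses only that the group permutes the scopes, fixes $\theta$, and preserves OUTER. It therefore applies to any subgroup of the lifting group, such as the renaming group of [1].

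### 4.2 Lifted Problems with Arbitrary Edge Appearances

Theorem 1 is now proved. As a by-product, the first inequality in (5) is always an equality.

**Corollary 3.** *For every $\rho\in\mathbb T$ and $\theta\in\Theta_{[\Delta]}$, we have $\bar B(\theta,\rho)=B(\theta,\hat\rho)$.*

*Proof.* Let $\tau\in\mathrm{OUTER}_{[\varphi]}$. Then $H(\tau_v)$ takes one value $H_{\mathbf v}$ on each node orbit $\mathbf v$, and $I(\tau_e)$ takes one value $I_{\mathbf e}$ on each edge orbit $\mathbf e$. Thus

$$
\mathcal H(\tau,\rho)=\sum_{\mathbf v}|\mathbf v|\,H_{\mathbf v}-\sum_{\mathbf e}\Big(\sum_{e\in\mathbf e}\rho_e\Big)I_{\mathbf e}.
$$

The vectors $\rho$ and $\hat\rho$ have the same sum over each edge orbit. Hence $\bar B(\theta,\rho)=\bar B(\theta,\hat\rho)$, which equals $B(\theta,\hat\rho)$ by Theorem 1(b). ∎

Consequently, symmetry of $\rho$ need not be enforced in the lifted problem. Even a single spanning tree yields the ground TRW bound for the uniform mixture of all its images, although this need not be the best TRW bound.

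**Example.** The model in Fig. 1 of [2] has a node orbit $\mathbf b=\{B_1,\dots,B_5\}$, with a pendant node $R_i$ attached to each $B_i$. Its edge orbits are $\mathbf e_1=\{B_iB_{i+1}\}$, $\mathbf e_2=\{B_iB_{i+2}\}$ and $\mathbf e_3=\{B_iR_i\}$, with indices modulo 5. Let $T$ consist of the five pendant edges and the four edges $B_1B_j$, rooted at $B_1$. For symmetric $\tau$, write $H_{\mathbf e}$ for the joint entropy on an edge of $\mathbf e$. Formula (4) gives

$$
\begin{aligned}
\mathcal H(\tau,\mathbf 1_T)&=H_{\mathbf b}+2(H_{\mathbf e_1}-H_{\mathbf b})+2(H_{\mathbf e_2}-H_{\mathbf b})+5(H_{\mathbf e_3}-H_{\mathbf b})\\
&=2H_{\mathbf e_1}+2H_{\mathbf e_2}+5H_{\mathbf e_3}-8H_{\mathbf b}.
\end{aligned}
$$

This is the lifted entropy that [2] derives from the uniform distribution over all spanning trees.

## 5 Discussion and Conclusion

The proof in [2] first establishes that $\mathcal H$ is unchanged when $\tau$ and $\rho$ are relabelled together, and then splits in two. For (a), it transfers this invariance to the optimal value $B$ by a change of variables, invokes convexity of $B$ in $\rho$, and applies Jensen's inequality. For (b), it quotes concavity of the TRW entropy in $\tau$ and applies a general lifting theorem, which rests on Lemma 1 of [1].

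In the present proof the first branch disappears, since (a) follows from the inclusion $\mathrm{OUTER}_{[\varphi]}\subset\mathrm{OUTER}$ once Lemma 2 is known. Neither invariance nor convexity of $B$ is used. The second branch, together with the results it quotes, is replaced by a term-by-term comparison on one tree. Concavity survives only as inequality (2) on a single node or edge, which was proved in one line.

The ingredients have earlier sources. The averages $\hat\tau$ and $\hat\rho$ are those of [1, 2]. Formula (4) is Eq. (5) of Globerson and Jaakkola [5], who use it to exhibit the concavity of the TRW entropy. Conditioning on the index of a mixture is a standard device in information theory [3]. Passing a group average from one player of a game to the other is familiar from invariant decision theory [4]. Our contribution is to combine these in Lemma 2, for non-symmetric $\rho$, so that the single chain (5) proves the whole theorem.

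We have not addressed the lifted spanning tree algorithm or the exchangeable polytope constraints of [2], which are separate from the lifting theorem. Nor does the argument extend Theorem 1 to equitable partitions. Averaging over their cells can violate (3), since [2] exhibits a graph for which no point of $\mathbb T$ is constant on those cells.
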